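# Sharp turnpike estimates in an eigenvalue optimization problem on chains and networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the production rate in the ribosome flow model under a budget on the rates amounts to minimizing the Perron root of a tri-diagonal matrix. Kaminer, Kriecherbauer, Grüne, and Margaliot proved that the optimal rates approach a plateau at least as fast as $2^{-i}$. We prove two-sided bounds with the exact rate $2-\sqrt3$ and the best possible constants, and we determine the optimal rates and the minimal Perron root up to exponentially small errors. We then extend the turnpike property to general graphs, non-uniform costs, and power-law budgets, again with optimal rates.

**Index Terms.** Eigenvalue optimization, turnpike property, ribosome flow model, weighted graphs, Chebyshev polynomials.

## I. Introduction

An optimization problem on a long chain has a turnpike property if, away from the two ends, its solution is close to a reference solution that does not feel these ends. This behavior is classical in optimal control [5], [6]. Kaminer, Kriecherbauer, Grüne, and Margaliot [1] established it for an eigenvalue optimization problem from systems biology. They showed that the relative gap between the $i$th optimal parameter and a plateau value is $O(2^{-i})$, and that these gaps sum to a number between $1$ and $4\ln 2$.

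Ref. [1] also identified a hyperbolic fixed point behind this result, with stable eigenvalue $2-\sqrt3$. It outlined how Hartman–Grobman theory gives a one-sided estimate, with a non-explicit constant, for every rate larger than $2-\sqrt3$. Massas et al. [2] later showed that when several chains share one budget, each chain uses a multiple of the single-chain optimum. Their estimates are those of [1], which to our knowledge are the best available.

We improve the main theorem of [1] in two directions. The first is precision. We attain the rate $2-\sqrt3$, prove a matching lower bound, find the best constants, and compute the minimal Perron root including its first exponentially small correction. The second is generality. The proof in [1] relies on the symmetry and monotonicity of the optimal solution, which are lost when the parameters have different costs. We give an argument that needs neither and works on any graph. It shows that $2-\sqrt3$ bounds the decay rate, in a mean square sense, for all graphs and all costs.

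Exponential decay of sensitivity is known for several classes of optimization problems on graphs [7], [8], [9], with rates that depend on spectral gaps or condition numbers. Our bounds hold for perturbations of any size, and the rates depend only on the exponent in the budget. We borrow the use of Chebyshev polynomials for decay estimates from Demko, Moss, and Smith [10] and Carne [11]. We also use Poincaré's power series parametrization of a stable manifold, which was applied to the Hénon map in [12].

Section II states the problems and recalls the known bounds. Section III presents the results, and Section IV proves them. Section V gives numerical examples, and Section VI lists some open questions.

For a symmetric matrix $A$, $\sigma(A)$ is its largest eigenvalue. Powers of vectors and inequalities between vectors are understood entrywise, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. The Chebyshev polynomial $T_m$ is defined by $T_m(\frac{z+z^{-1}}2)=\frac{z^m+z^{-m}}2$. Graphs are simple and have no isolated vertices, so we identify them with their edge sets. Given a set $D$ of vertices, $d(u)$ is the graph distance from $u$ to $D$, and $d(e):=\min\{d(u),d(v)\}$ for an edge $e=uv$.

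## II. Eigenvalue optimization problem

### A. The homogeneous chain

For $\lambda=(\lambda_0,\dots,\lambda_n)\in\mathbb R^{n+1}_{>0}$, let $B(\lambda)$ be the symmetric tri-diagonal matrix of order $n+2$ with zero diagonal and off-diagonal entries $\lambda_0^{-1/2},\dots,\lambda_n^{-1/2}$.

**Problem 1.** Minimize $\sigma(B(\lambda))$ subject to $\sum_{i=0}^n\lambda_i\le n+1$.

We write $\bar\lambda$ for the unique minimizer and $\bar\sigma$ for the minimum. In the ribosome flow model with $n$ sites and transition rates $\lambda_i$, the steady-state production rate is $\sigma(B(\lambda))^{-2}$ [3]. Thus $\bar R(n):=\bar\sigma^{-2}$ is the largest production rate that the budget allows. The same problem arises in minimizing the top frequency of a mass-spring chain [4].

Define $\kappa_n$ and $\delta_i=\delta_i(n)$ by
$$\bar\sigma=2\sqrt{1-\frac{\kappa_n}{n+1}},\qquad \bar\lambda_i=\frac4{\bar\sigma^2}(1-\delta_i).\tag{1}$$
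In this notation, [1, Theorem 12] states that for $n>1$,
$$1<\kappa_n<4\ln2,\qquad 0<\delta_i<2^{-i}\ln 2\quad\text{for } i<n/2,\tag{2}$$
and that the last bound holds with an extra factor $4/3$ for $i=n/2$. It also states that for $n\ge36$,
$$0<4/\bar\sigma^{2}-\bar\lambda_i<2^{-i}\quad\text{for } i\le n/2.\tag{3}$$

### B. Networks with non-uniform costs

Let $E$ be a finite nonempty graph, not necessarily connected. For $\lambda\in\mathbb R^E_{>0}$, let $B(\lambda)$ be its weighted adjacency matrix, with weight $\lambda_e^{-1/2}$ on the edge $e$. Fix costs $c_e>0$, an exponent $\gamma>0$, and a budget $b>0$.

**Problem 2.** Minimize $\sigma(B(\lambda))$ subject to $\sum_{e\in E}c_e\lambda_e^\gamma\le b$.

A path with $\gamma=1$ gives the weighted budget of [3], in which some transitions are more expensive to speed up than others. Taking also $c_e\equiv1$ and $b=n+1$ gives Problem 1.

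By Lemma 7 below, Problem 2 has a unique minimizer. We again denote it by $\bar\lambda$, and the minimum by $\bar\sigma$. Define the normalized rates and the amounts spent on them by
$$\hat\lambda_e:=\bar\sigma^2\bar\lambda_e/4,\qquad \beta_e:=c_e\hat\lambda_e^\gamma .$$
These do not depend on $b$, and $\sum_e\beta_e=b(\bar\sigma/2)^{2\gamma}$. Finally, put
$$s:=1+1/\gamma,\qquad \alpha_\gamma:=s-\sqrt{s^2-1},\qquad \alpha:=\alpha_1=2-\sqrt3 .$$

## III. Main results

The constants in the first theorem come from one power series. Let $a_0=a_1=1$ and
$$a_k:=\frac{1}{T_k(2)-2}\sum_{j=1}^{k-1}a_ja_{k-j}\quad(k\ge2),\qquad \Phi(t):=\sum_{k\ge0}a_k(-t)^k=1-t+\frac{t^2}5-\frac{t^3}{60}+\cdots.\tag{4}$$
Let $\tau\approx1.306292$ be the smallest positive zero of $\Phi$ (see Lemma 9). Define the boundary profile
$$p_i:=1-\Phi(\tau\alpha^{i+1})\,\Phi(\tau\alpha^{i+2}),\qquad i\ge0,$$
and the constants
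$$K_-:=p_0\approx0.388236,\qquad K_+:=\tau\alpha(1+\alpha)\approx0.443807,\qquad \kappa:=2\sum_{i\ge0}p_i\approx1.092363 .$$

**Theorem 3.** *In Problem 1, we have $1=\kappa_1<\kappa_2<\kappa_3<\dots<\kappa$ and*
$$\kappa_n=\kappa-\sqrt3\,K_+^2\,\alpha^n+O(n\alpha^{2n}).\tag{5}$$
*For all $n>1$ and $i=0,\dots,n$,*
$$K_-(\alpha^i+\alpha^{n-i})<\delta_i<K_+(\alpha^i+\alpha^{n-i}),\tag{6}$$
*and both constants are best possible. Moreover,*
$$-0.05\,\alpha^n\le\delta_i-p_i-p_{n-i}\le0.08\,\alpha^n.\tag{7}$$

We note three consequences.

First, Theorem 3 implies (2), and it replaces $4\ln2\approx2.77$ by the optimal constant $\kappa$. Together, (1), (5), and (7) give $\bar\sigma$ and every $\bar\lambda_i$ up to exponentially small errors.

Second, for $n>1$ we have $4/\bar\sigma^2<3/(3-\kappa)<1.6$, so
$$0<4/\bar\sigma^2-\bar\lambda_i<0.72\,(\alpha^i+\alpha^{n-i}).$$
Hence (3) holds for every $n>1$, as was observed numerically in [1].

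Third, $\bar R(n)/(n+1)=1/\big(4(n+1-\kappa_n)\big)$ is strictly decreasing in $n$, because $\kappa_{n+1}-\kappa_n<\kappa-1<1$. This monotonicity was left open in [2, Section VI-D]. As explained there, it implies that the total output of two chains of different lengths is maximized by giving the whole budget to the shorter one.

We turn to Problem 2. Let $\mathcal E$ be an infinite connected graph with degrees at most $k$ and costs in an interval $[c_-,c_+]\subset(0,\infty)$. For a finite nonempty $E\subset\mathcal E$, let $\partial E$ be the set of edges of $\mathcal E\setminus E$ that contain a vertex of $E$. Let $d(e)$ be the distance in $E$ from $e$ to the vertices lying on these edges.

**Theorem 4.** *There exist $\lambda^*\in\mathbb R^{\mathcal E}_{>0}$ and $C=C(\gamma,k,c_-,c_+)$ such that, for every finite nonempty $E\subset\mathcal E$ and every $b>0$, the solution of Problem 2 satisfies*
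$$0\le\lambda_e^*-\hat\lambda_e\le C\min\big\{s^{-d(e)},\ |\partial E|^{1/2}\alpha_\gamma^{d(e)}\big\},\qquad e\in E,\tag{8}$$
*and*
$$0\le\sum_{e\in E}c_e(\lambda^*_e)^\gamma-b(\bar\sigma/2)^{2\gamma}\le C|\partial E|.\tag{9}$$
*If $\mathcal E$ is $k$-regular with unit costs, then $\lambda_e^*\equiv k^2/4$. Neither $1/s$ nor $\alpha_\gamma$ can be replaced in (8) by a smaller number depending only on $\gamma$.*

The turnpike $\lambda^*$ need not be constant. It is uniquely determined by (8), since $d(e)\to\infty$ as $E$ exhausts $\mathcal E$. In particular, periodic costs produce a periodic turnpike.

For $n+1$ consecutive edges of a two-sided infinite chain we have $|\partial E|=2$. With $\gamma=1$, (8) gives
$$0\le\lambda_i^*-\bar\sigma^2\bar\lambda_i/4\le \sqrt2\,C\,(2-\sqrt3)^{\min\{i,n-i\}}$$
for every cost sequence in $[c_-,c_+]$. Thus no such sequence has a slower exponential rate than the constant one. The rate $1/2$ of [1] also has a meaning: it is the best pointwise rate that holds for all graphs regardless of the size of the boundary.

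The last result needs no bound on the degrees or the costs. Consider two instances $(E,c)$ and $(E',c')$ of Problem 2 with the same $\gamma$. Let $E_0$ consist of the common edges with $c_e=c'_e$, and let $\Delta:=(E\cup E')\setminus E_0$. Let $d(e)$ be the distance in $E_0$ from $e$ to the vertices lying on edges of $\Delta$. Set $\beta_e:=0$ for $e\notin E$ and $\beta'_e:=0$ for $e\notin E'$.

**Theorem 5.** *For every integer $m\ge0$,*
$$\sum_{e\in E_0:\ d(e)\ge m}\Big(\sqrt{\beta_e}-\sqrt{\beta'_e}\Big)^2\le4\gamma\,\alpha_\gamma^{2m}\sum_{e\in\Delta}(\beta_e+\beta'_e).\tag{10}$$
*The rate $\alpha_\gamma$ is best possible.*

## IV. Proofs

We first reduce Problem 2 to an equation on the vertex set $V$. Put $W_{uv}:=\frac12c_{uv}^{1/(2\gamma+1)}$ if $uv$ is an edge, and $W_{uv}:=0$ otherwise. The equation is
$$Wx=x^s,\qquad x\in\mathbb R^V_{>0}.\tag{11}$$
Up to scaling, this is the eigenvector equation of the $p$-spectral radius with $p=s+1$ [13]. Lemma 6 is a standard argument for concave monotone maps [14], and Lemma 7 is related to the labeling method of [15].

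**Lemma 6.** *Suppose that the row sums of $W$ lie in $[\rho_-,\rho_+]\subset(0,\infty)$, where the graph may be infinite with finite degrees. Then (11) has a solution with entries in $[\rho_-^\gamma,\rho_+^\gamma]$.*

*If the graph is finite and $x,y>0$ satisfy $Wx\ge x^s$ and $Wy\le y^s$, then $x\le y$. In particular, the solution on a finite graph is unique.*

*Proof.* The map $x\mapsto(Wx)^{1/s}$ preserves order and maps $[\rho_-^\gamma,\rho_+^\gamma]^V$ into itself. Its iterates, started at the constant vector $\rho_+^\gamma$, decrease to a solution.

For the second claim, let $\mu:=\max_v x_v/y_v$ be attained at $u$. Then
$$\mu^sy_u^s=x_u^s\le(Wx)_u\le\mu(Wy)_u\le\mu y_u^s,$$
so $\mu\le1$. ∎

**Lemma 7.** *Problem 2 has a unique minimizer, and it exhausts the budget. If $x$ solves (11), then for every edge $e=uv$,*
$$\hat\lambda_e=\frac{(x_ux_v)^{1/\gamma}}{(2W_{uv})^2},\qquad \beta_e=2W_{uv}x_ux_v.\tag{12}$$

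*Proof.* For now take (12) as the definition of $\hat\lambda$ and $\beta$. Then $\beta_e=c_e\hat\lambda_e^\gamma$. Put $\xi:=x^{(s+1)/2}$. Using (11), we get
$$B(\hat\lambda)\xi=2\xi,\qquad \hat\lambda_e^{-1/2}\xi_u\xi_v=\beta_e,\qquad \|\xi\|^2=x^\top Wx=\sum_e\beta_e.$$
Since $\xi>0$, we have $\sigma(B(\hat\lambda))=2$.

Let $\lambda$ be any positive vector with $\sigma(B(\lambda))=2$, and put $r_e:=\lambda_e/\hat\lambda_e$. The inequality $\xi^\top B(\lambda)\xi\le2\|\xi\|^2$ reads $\sum_e\beta_er_e^{-1/2}\le\sum_e\beta_e$. By the weighted AM–GM inequality, $r^\gamma\ge1+2\gamma(1-r^{-1/2})$, with equality only at $r=1$. Hence
$$\sum_e c_e\lambda_e^\gamma=\sum_e\beta_er_e^\gamma\ge\sum_e\beta_e,$$
with equality only for $\lambda=\hat\lambda$.

The product $\sigma(B(\lambda))^{2\gamma}\sum_e c_e\lambda_e^\gamma$ is invariant under scaling of $\lambda$, so it is minimized exactly by the multiples of $\hat\lambda$. Thus $\bar\lambda$ is the multiple that exhausts the budget, and $\hat\lambda=\bar\sigma^2\bar\lambda/4$. ∎

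The next lemma compares two solutions without linearizing. The key point is that their geometric mean certifies a spectral gap that does not depend on $W$.

**Lemma 8.** *Let the graph be finite and let $D\subset V$. Suppose that $x,y>0$ satisfy $x^s=Wx+f$ and $y^s=Wy+f'$, where $f,f'\ge0$ vanish outside $D$. Then for every $u\in V$,*
$$|\ln(x_u/y_u)|\le s^{-d(u)}\max_v|\ln(x_v/y_v)|,\tag{13}$$
*and for every integer $m\ge0$,*
$$\sum_{e=uv:\ d(e)\ge m}2W_{uv}\big(\sqrt{x_ux_v}-\sqrt{y_uy_v}\big)^2\le4\gamma\,\alpha_\gamma^{2m}\,(x^\top f+y^\top f').\tag{14}$$

*Proof.* For $u\notin D$, the number $(x_u/y_u)^s=(Wx)_u/(Wy)_u$ is a weighted mean of the ratios $x_v/y_v$ over the neighbors $v$ of $u$. Iterating this gives (13).

To prove (14), write $x_u=g_u\exp(t_u)$ and $y_u=g_u\exp(-t_u)$, where $g_u:=\sqrt{x_uy_u}$. Put
$$h:=x-y,\qquad q_u:=g_u^{s-1}\frac{\sinh(st_u)}{\sinh t_u},$$
where the quotient is read as $s$ if $t_u=0$. Then $x_u^s-y_u^s=q_uh_u$ and $q_u\ge sg_u^{s-1}$. By the Cauchy–Schwarz inequality,
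$$(Wg)_u\le\sqrt{(Wx)_u(Wy)_u}\le g_u^s\le q_ug_u/s.\tag{15}$$
Define $M_{uv}:=W_{uv}/\sqrt{q_uq_v}$ and $\phi_u:=\sqrt{q_u}\,h_u$. The matrix $M$ is symmetric and nonnegative. By (15), the positive vector $\zeta_u:=\sqrt{q_u}\,g_u$ satisfies $M\zeta\le\zeta/s$, so $\|M\|\le1/s$. Therefore
$$(1-1/s)\|\phi\|^2\le\phi^\top(I-M)\phi=(x-y)^\top(f-f')\le x^\top f+y^\top f'.\tag{16}$$

For $u\notin D$ we have $(M\phi)_u=\phi_u$. By induction, $(M^j\phi)_u=\phi_u$ whenever $j\le d(u)$. Thus $T_m(sM)\phi$ agrees with $T_m(s)\phi$ on $A:=\{u: d(u)\ge m\}$. Since $\|T_m(sM)\|\le1$ and $T_m(s)\ge\alpha_\gamma^{-m}/2$,
$$\sum_{u\in A}\phi_u^2\le4\alpha_\gamma^{2m}\|\phi\|^2.\tag{17}$$

By convexity of $\sinh^2$, each summand in (14) satisfies
$$8W_{uv}g_ug_v\sinh^2\frac{t_u+t_v}2\le4W_{uv}g_ug_v\,(\sinh^2t_u+\sinh^2t_v).$$
Using (15) and $h_u=2g_u\sinh t_u$, the left-hand side of (14) is therefore at most
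$$\sum_{u\in A}4g_u(Wg)_u\sinh^2t_u\le\frac1s\sum_{u\in A}\phi_u^2.$$
Now combine (16), (17), and $1/(s-1)=\gamma$. ∎

### A. Proof of Theorem 3

Put $N:=n+3$ and $\varepsilon:=\alpha^N$. For Problem 1, equation (11) is the following rescaled form of the recursion in [1]:
$$x_{j-1}+x_{j+1}=2x_j^2\quad(1\le j\le N-1),\qquad x_0=x_N=0.\tag{18}$$
By uniqueness, $x_j=x_{N-j}$. Lemma 7 gives $1-\delta_i=x_{i+1}x_{i+2}$. Multiplying (18) by $x_j$ and summing, we obtain
$$S_n:=n+1-\kappa_n=\sum_jx_jx_{j+1}=\sum_jx_j^3.\tag{19}$$
We solve the recursion on a half-line, and then trap $x$ between two shifts of a superposition of half-line solutions.

#### The half-line solution

**Lemma 9.** *The series $\Phi$ converges for $|t|<10$, and $1.306<\tau<1.307$. The numbers $X_j:=\Phi(\tau\alpha^j)$ satisfy $X_0=0$ and $X_{j-1}+X_{j+1}=2X_j^2$ for $j\ge1$. With $U_j:=1-X_j$,*
$$0.19\,(\tau\alpha^j)^2\le\tau\alpha^j-U_j\le0.2\,(\tau\alpha^j)^2,\qquad j\ge1.\tag{20}$$

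*Proof.* All derivatives of $T_k$ at $1$ are nonnegative, so $T_k(2)\ge1+k^2+k^2(k^2-1)/6$. Hence $T_k(2)-2\ge\frac53(k^2-1)$ for $k\ge2$. Since $\sum_{j=1}^{k-1}j(k-j)=k(k^2-1)/6$, induction gives
$$0<a_k\le k\,10^{1-k},\qquad k\ge1.$$
This proves convergence. It also shows that $\Phi'\le-1+\sum_{k\ge2}k^2(0.15)^{k-1}<0$ on $[0,1.5]$.

The Taylor polynomial of degree six exceeds $10^{-4}$ at $1.306$ and is below $-3\cdot10^{-4}$ at $1.307$. At both points the remainder is less than $6\cdot10^{-5}$ in modulus. This locates $\tau$.

Comparing coefficients, (4) gives $\Phi(t/\alpha)+\Phi(\alpha t)=2\Phi(t)^2$ for $|t|<10\alpha$, and hence the recursion for $X_j$. Finally, for $0\le t\le0.36$ the terms of degree at least four contribute at most $0.002\,t^3$ in modulus. Thus $0.19\,t^2\le\Phi(t)-1+t\le0.2\,t^2$ on this interval. As $\tau\alpha<0.36$, this proves (20). ∎

From (20) and the bounds on $\tau$ we obtain $0.325<U_1<0.327$ and
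$$1.307\,\alpha^j\ge U_j\ge\begin{cases}1.214\,\alpha^j,&j\ge1,\\ 1.28\,\alpha^j,&j\ge2,\\ 1.304\,\alpha^j,&j\ge4.\end{cases}\tag{21}$$
We also have
$$K_+\alpha^i-p_i=(\tau\alpha^{i+1}-U_{i+1})+(\tau\alpha^{i+2}-U_{i+2})+U_{i+1}U_{i+2}.$$
Substituting (20) and (21) gives
$$0.0545\,\alpha^{2i}\le K_+\alpha^i-p_i\le0.06\,\alpha^{2i},\qquad i\ge0.\tag{22}$$

#### Superposition of two boundary layers

Let $n>1$, so that $N\ge5$ and $5\varepsilon<0.007$. Put
$$\tilde U_j:=U_{N-j},\qquad z_j:=1-U_j-\tilde U_j,\qquad 0\le j\le N.$$
By Lemma 9, $U_{j-1}+U_{j+1}=4U_j-2U_j^2$ for $j\ge1$. Hence
$$z_{j-1}+z_{j+1}=2z_j^2-4U_j\tilde U_j\quad(1\le j\le N-1),\qquad z_0=z_N=-U_N.\tag{23}$$
The bounds on $U_j$ give $0.666\le z_1=z_{N-1}\le0.675$, and $0.881\le z_j<1$ for $2\le j\le N-2$.

**Lemma 10.** *For $1\le j\le N-1$, we have $2.9\,\varepsilon\le z_j-x_j\le5\varepsilon$.*

*Proof.* For $\eta\in\{2.9\varepsilon,5\varepsilon\}$, put $w_0=w_N=0$ and $w_j:=z_j-\eta>0$ for the other indices. By (23), the residual $w_{j-1}+w_{j+1}-2w_j^2$ equals
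$$\begin{cases}-4U_j\tilde U_j+\eta(4z_j-2-2\eta),&2\le j\le N-2,\\ -4U_1U_{N-1}+U_N+\eta(4z_1-1-2\eta),&j\in\{1,N-1\}.\end{cases}$$

Let $\eta=2.9\varepsilon$. By (21), the first expression is at most $(-6.55+5.8)\varepsilon<0$, and the second is at most $(-6.33+1.307+4.93)\varepsilon<0$. Lemma 6 gives $x\le w$.

Let $\eta=5\varepsilon$. Both brackets are at least $1.5$, while $4U_j\tilde U_j\le6.84\,\varepsilon$. All residuals are therefore positive, and Lemma 6 gives $w\le x$. ∎

*Proof of (7).* By symmetry we may assume $i\le n/2$. Put $j:=i+1$, so that $2\le j+1\le N-2$. Expanding $z_jz_{j+1}$ gives $\delta_i-p_i-p_{n-i}=Q-P$, where
$$P:=U_j\tilde U_{j+1}+U_{j+1}\tilde U_j,\qquad Q:=z_{j+1}(z_j-x_j)+x_j(z_{j+1}-x_{j+1}).$$
By (21) and $\alpha+\alpha^{-1}=4$, we have $5.89\,\varepsilon\le P\le6.84\,\varepsilon$. By Lemma 10, together with $z_{j+1}\ge0.881$ and $x_j\ge0.659$, we have $4.46\,\varepsilon\le Q\le10\,\varepsilon$. Since $\varepsilon<0.0193\,\alpha^n$, (7) follows.

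*Proof of (6).* By (7), (22), and $\alpha^{2i}+\alpha^{2(n-i)}\ge2\alpha^n$,
$$\delta_i\le K_+(\alpha^i+\alpha^{n-i})-(0.109-0.08)\,\alpha^n,$$
which gives the upper bound.

For the lower bound, let $i\le n/2$. By (22), $K_+-K_-\ge0.0545$ and $p_i\ge K_-\alpha^i$. Also,
$$p_{n-i}-0.05\,\alpha^n\ge\big(K_+-0.06\,\alpha^{n-i}-0.05\,\alpha^i\big)\alpha^{n-i}.$$
The sum $0.06\,\alpha^{n-i}+0.05\,\alpha^i$ is at most $0.06\,\alpha^2+0.05$ for $i=0$, and at most $0.11\,\alpha$ for $i\ge1$. Both numbers are below $0.0545$. Thus the right-hand side exceeds $K_-\alpha^{n-i}$, and (7) gives the lower bound.

By (7) and (22), as $n\to\infty$ the ratio $\delta_i/(\alpha^i+\alpha^{n-i})$ tends to $K_-$ for $i=0$ and to $K_+$ for $i=\lfloor n/2\rfloor$. So neither constant can be improved.

#### The minimal Perron root

*Proof of (5).* Sums without limits run over $1\le j\le N-1$, and all implied constants are absolute. Multiply (18) by $z_j$ and (23) by $x_j$, subtract, and sum. The left-hand sides telescope, leaving
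$$2x_1U_N=2\sum x_jz_j(x_j-z_j)+4\sum x_jU_j\tilde U_j.$$
Since $x^3-z^3=3xz(x-z)+(x-z)^3$, equation (19) and Lemma 10 give
$$S_n=\sum z_j^3+3x_1U_N-6\sum x_jU_j\tilde U_j+O(N\varepsilon^3).$$
Substitute $x_j=1-U_j-\tilde U_j+O(\varepsilon)$ and
$$z_j^3=X_j^3+X_{N-j}^3-1+6U_j\tilde U_j-3U_j\tilde U_j(U_j+\tilde U_j).$$
Using the symmetry $j\leftrightarrow N-j$, we get
$$S_n=\sum(2X_j^3-1)+6\sum U_j^2\tilde U_j+3\tau X_1\varepsilon+O(N\varepsilon^2).\tag{24}$$

For the first sum, the recursion gives $2(1-X_j^3)=p_{j-2}+p_{j-1}$, with $p_{-1}:=1$. Thus $2\sum_{j\ge1}(1-X_j^3)=1+\kappa$, and removing the terms with $j\ge N$ yields
$$\sum(2X_j^3-1)=n+1-\kappa+\frac{6\tau\varepsilon}{1-\alpha}+O(\varepsilon^2).$$

For the second sum, (20) gives
$$\sum U_j^2\tilde U_j=\tau\varepsilon\sum_{j\ge1}\alpha^{-j}U_j^2+O(N\varepsilon^2).$$
This series telescopes. Indeed, $H_j:=\alpha^{-j}(\alpha^{-1}U_j-U_{j+1})$ satisfies $H_j-H_{j-1}=2\alpha^{-j}U_j^2$, with $H_0=\alpha^{-1}-U_1$ and $H_j\to2\sqrt3\,\tau$.

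The total coefficient of $\varepsilon$ in (24) is therefore
$$3\tau\Big(\frac2{1-\alpha}+2\sqrt3\,\tau-\alpha^{-1}+U_1+X_1\Big)=6\sqrt3\,\tau^2,$$
because $2/(1-\alpha)=1+\sqrt3$ and $U_1+X_1=1$. Finally, $(1+\alpha)^2=6\alpha$ gives $6\tau^2\varepsilon=K_+^2\alpha^n$. This proves (5).

*Monotonicity of $\kappa_n$.* For $n=1$, the solution of (18) is $(2^{-2/3},2^{-1/3},2^{-2/3})$, so $\kappa_1=1$. For $n\ge1$ and $y\in\mathbb R^{n+2}_{\ge0}$, the AM–GM inequality gives
$$3y_jy_{j+1}\le x_jx_{j+1}\big(1+(y_j/x_j)^3+(y_{j+1}/x_{j+1})^3\big).$$
Summing over $j=1,\dots,n+1$ and using (18), we find
$$J(y):=3\sum_{j=1}^{n+1}y_jy_{j+1}-2\sum_{j=1}^{n+2}y_j^3\le S_n,$$
with equality at $y=x$.

Now let $n>1$, and delete a middle entry $a\in(0,1)$ from $x$. If $n$ is even, there are two equal middle entries, and $J$ drops by $3a^2-2a^3<1$. If $n$ is odd, both neighbors of the middle entry equal $a^2$, and $J$ drops by $4a^3-3a^4<1$. In both cases $S_{n-1}>S_n-1$, that is, $\kappa_{n-1}<\kappa_n$. Since $\kappa_n\to\kappa$ by (5), the proof of Theorem 3 is complete. ∎

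### B. Proofs of Theorems 4 and 5

*Proof of (8) and (9).* Let $y$ be a solution of (11) on $\mathcal E$ given by Lemma 6, and define $\lambda^*$ by the first formula in (12), with $y$ in place of $x$. In the $k$-regular case with unit costs we take $y\equiv(k/2)^\gamma$, so that $\lambda^*\equiv k^2/4$.

Let $x$ solve (11) on $E$, and let $V$ be the vertex set of $E$. By Lemma 6, all entries of $x$ and $y$ lie in a compact subinterval of $(0,\infty)$ that depends only on $\gamma,k,c_\pm$. Logarithms and positive powers are bi-Lipschitz on such intervals. Below, $C$ denotes various constants depending only on these parameters.

The restriction of $y$ to $V$ satisfies the hypothesis of Lemma 8 on $E$, with
$$f'_u=\sum_{v:\ uv\in\partial E}W_{uv}y_v,\qquad y^\top f'\le C|\partial E|,$$
while $x$ satisfies it with $f=0$. Lemma 6 gives $x\le y$, and hence the lower bounds in (8) and (9). The two upper bounds in (8) follow from (13), and from (14) with $m=d(e)$.

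For (9), the symmetry of $W$ gives
$$\sum_{u\in V}x_uy_u(y_u^{s-1}-x_u^{s-1})=x^\top f'\le C|\partial E|.$$
All terms on the left are nonnegative, so $\sum_{u\in V}(y_u-x_u)\le C|\partial E|$. The quantity estimated in (9) equals $\sum_{uv\in E}2W_{uv}(y_uy_v-x_ux_v)$, and the bound on the degrees completes the argument.

*Proof of (10).* We may assume that $E_0$ is nonempty. Let $x$ and $y$ solve (11) for $(E,c)$ and $(E',c')$. Apply Lemma 8 on $E_0$ to their restrictions, letting $f$ and $f'$ collect the contributions of the edges in $\Delta$. By (12), $x^\top f\le\sum_{e\in\Delta}\beta_e$ and $y^\top f'\le\sum_{e\in\Delta}\beta'_e$. Thus (14) gives (10).

*Optimality of the rates.* Let $\mathcal E$ be the $k$-regular tree with unit costs, and let $E$ be the ball of radius $L$ about a vertex $o$. Put $\omega_u:=1-x_u/(k/2)^\gamma\ge0$ in the ball, and $\omega_u:=1$ outside it. For $u$ in the ball, (11) and Bernoulli's inequality give
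$$\frac1k\sum_{v:\ uv\in\mathcal E}\omega_v=1-(1-\omega_u)^s\le s\,\omega_u.\tag{25}$$
An edge $e$ at $o$ has $d(e)=L-1$ and $1-(\hat\lambda_e/\lambda_e^*)^\gamma\ge\omega_o$.

Every vertex has at least $k-1$ neighbors farther from $o$. Iterating (25) gives $\omega_o\ge\big(\frac{k-1}{ks}\big)^{L+1}$. Since $k$ can be arbitrarily large, $1/s$ cannot be lowered in (8).

Now take $k=2$. The ball is a path with vertices $-L,\dots,L$, and $|\partial E|=2$. By (25), the sequence $\psi_j:=\omega_j-\alpha_\gamma^{L+1-j}$ satisfies $\psi_{j-1}+\psi_{j+1}\le2s\psi_j$ for $|j|\le L$, and $\psi_{\pm(L+1)}\ge0$. Since $s>1$, it cannot have a negative minimum. Thus $\omega_o\ge\alpha_\gamma^{L+1}$, and $\alpha_\gamma$ cannot be lowered in (8).

Finally, compare this path with the cycle obtained by joining its ends by an edge of unit cost. On the cycle $\beta'\equiv1$, so the sum over $\Delta$ in (10) equals $1$. For $m=L-1$, the left-hand side is at least $\omega_o^2/4\ge\alpha_\gamma^{2L+2}/4$. Hence $\alpha_\gamma$ cannot be lowered in (10) either, even at the price of a larger constant. ∎

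## V. Numerical examples

**Example 11.** For small $n$, (18) can be solved explicitly. For $n=2$ we get $S_2=r^3/2+r^4/4$, where $r$ is the real root of $r^3=r+1$. For $n=3$ we get $S_3=\frac32+\sqrt2$. The expansion (5) is already accurate for these values.

| $n$ | $\kappa_n$ | $\kappa-\sqrt3K_+^2\alpha^n$ |
|---|---|---|
| 1 | 1.00000 | 1.00095 |
| 2 | 1.06774 | 1.06787 |
| 3 | 1.08579 | 1.08580 |

**Example 12.** The profile begins with $p_0\approx0.38824$, $p_1\approx0.11474$, $p_2\approx0.03156$, and $p_3\approx0.00852$. For $n=20$, replacing $\kappa_n$ by $\kappa$ and $\delta_i$ by $p_i+p_{n-i}$ in (1) gives $\bar\sigma\approx1.9473$ and
$$(\bar\lambda_0,\bar\lambda_1,\bar\lambda_2,\bar\lambda_3)\approx(0.6453,\ 0.9338,\ 1.0216,\ 1.0459).$$
These agree in every digit with the numerical optimum reported in [1]. In the middle of this chain, (6) gives $1.48\cdot10^{-6}<\delta_{10}<1.70\cdot10^{-6}$, whereas the bound in [1] gives $0<\delta_{10}<9.1\cdot10^{-4}$.

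## VI. Discussion

We determined the exact rate and the best constants in the turnpike property of Problem 1, and showed that the property survives on general networks with non-uniform costs.

The proof of Lemma 8 explains why the same rate appears in both settings. For a linear budget, the difference of two solutions is governed by the matrix $I-M$, whose spectrum lies in $[1/2,3/2]$ for every graph and all costs. Its condition number is thus at most $3$, and the corresponding Chebyshev rate is $(\sqrt3-1)/(\sqrt3+1)=2-\sqrt3$. The homogeneous chain attains this worst case.

Two questions remain open. The rates in Theorem 4 are optimal over all instances, but a given periodic or random cost sequence may have a faster rate, which we have not determined. Our proofs also use the symmetry of $B(\lambda)$ throughout, and we do not know which of the estimates have analogues for directed graphs.
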